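\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newcommand{\bA}{\mathbf{A}}\newcommand{\bB}{\mathbf{B}}\newcommand{\bE}{\mathbf{E}}
\newcommand{\bF}{\mathbf{F}}\newcommand{\bG}{\mathbf{G}}\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}\newcommand{\bK}{\mathbf{K}}\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bT}{\mathbf{T}}\newcommand{\bV}{\mathbf{V}}\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}\newcommand{\bu}{\mathbf{u}}\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}\newcommand{\bz}{\mathbf{z}}\newcommand{\bb}{\mathbf{b}}
\newcommand{\cP}{\mathcal{P}}\newcommand{\cS}{\mathcal{S}}\newcommand{\cN}{\mathcal{N}}
\newcommand{\Tr}{\operatorname{Tr}}

\begin{document}
\title{High-SNR Capacity of Two-User MIMO-NOMA\\ and the Exact Loss of GSVD Precoding}
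\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The generalized singular value decomposition (GSVD) turns a two-user multiple-input multiple-output (MIMO) non-orthogonal multiple access (NOMA) downlink into scalar subchannels, whose average rates are known for large Rayleigh and Rician channels. This paper determines how far these rates can be improved at high signal-to-noise ratio (SNR), given perfect channel knowledge and a total power constraint. A converse is proved for all superposition codes, with arbitrary codebooks and decoders. GSVD precoding with one additional common layer meets it over the whole rate region, up to a gap that vanishes at high SNR. In this limit, the best sum rate falls short of dirty paper coding by an explicit function of the principal angles between the null spaces of the two channels. Over all channels and SNRs, the supremum of the shortfall is exactly $\min\{M_1,M_2,\lfloor N/2\rfloor\}$ bits, for $N$ transmit antennas and $M_1,M_2$ receive antennas. For Rician fading with $M_1+M_2>N\ge2$, the further high-SNR loss of plain GSVD precoding is also determined. It is unbounded over the line-of-sight matrices, and it tends to $1.68$ dB for large square Rayleigh channels.
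\end{abstract}

\begin{IEEEkeywords}
Dirty paper coding, generalized singular value decomposition (GSVD), non-orthogonal multiple access (NOMA), principal angles, rate splitting, Rician fading, superposition coding.
\end{IEEEkeywords}

\section{Introduction}
In a multiple-input multiple-output (MIMO) downlink with non-orthogonal multiple access (NOMA), the base station adds separately encoded signals and leaves the remaining interference to the receivers. For two users, the generalized singular value decomposition (GSVD) is a convenient precoder, because it diagonalizes both channels. Its large-system rates were found for Rayleigh fading in \cite{Chen}. Rao, Ding, Cumanan and Dai \cite{Rao} treated Rician fading by computing the limiting law of the generalized singular values (GSVs). The GSVD precoder spends power on channel inversion, and other decompositions have been designed to reduce this cost \cite{UASD,ST}. These works evaluate particular schemes. They leave open how much any NOMA scheme could gain.

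The usual benchmark is the capacity of the broadcast channel, which is achieved by dirty paper coding (DPC) \cite{VJG,WSS}. Lee and Jindal \cite{LJ} found the gap between DPC and block diagonalization at high signal-to-noise ratio (SNR) when the receive antennas do not outnumber the transmit antennas. They noted that their framework did not appear to give closed forms, even for DPC, in the opposite regime, which is the regime of \cite{Rao}. There, the GSVD is known to give the degrees of freedom \cite{EU}. The closest results to ours concern rate splitting with Gaussian codebooks. Li, Yang and Shamai \cite{LYS} proved that it comes within a constant of the two-user capacity region, without determining the best constant. Clerckx, Mao, Schober and Poor \cite{CMSP} computed its high-SNR gain over zero forcing for single-antenna users and prescribed beam directions. We are not aware of an earlier determination of the best high-SNR rates of superposition codes with arbitrary codebooks.

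The main difficulty is the converse. A transmitter that adds two independent codewords creates an interference channel, where Gaussian codebooks cannot be assumed optimal \cite[Remark 3]{LYS}, \cite{HK}. Moreover, a bound valid for all broadcast codes cannot separate NOMA from DPC. The separation here comes from one property of superposition: the conditional covariances contributed by the two private messages must fit \emph{together} under the transmit covariance. This property is combined with the one-sided genie bound for interference channels (see \cite{ETW}) and the entropy power argument of Bergmans \cite{Berg}. The resulting determinant maximization is then solved exactly. The matching code has the structure of Cover and van der Meulen \cite{Cover,vdM}, and its private layers use the GSVD as in the wiretap scheme of Khisti and Wornell \cite{KW}. The contributions, all for two users with perfect channel knowledge and a total power constraint, are the following.

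\begin{itemize}
\item For every fixed channel, the capacity region of superposition codes is determined to within $O(\rho^{-1/2})$ at SNR $\rho$. It is attained to this accuracy by GSVD precoding with one common layer. If either channel matrix has full column rank, this scheme also approaches the whole DPC region.
\item The high-SNR sum rates of DPC, of the best superposition code and of GSVD-NOMA are obtained in closed form, including the constant terms. The largest loss of superposition over all channels and SNRs is found exactly.
\item The sum-rate formulas are extended to Rician fading when the receive antennas outnumber the transmit antennas. Line-of-sight (LoS) components are constructed whose unbounded high-SNR gain is lost, up to a constant, by GSVD-NOMA under every power allocation. For Rayleigh fading, the loss of GSVD-NOMA is evaluated in closed form.
\end{itemize}

\section{System Model}
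A base station with $N$ antennas serves users $\mathrm U_1$ and $\mathrm U_2$, which have $M_1$ and $M_2$ antennas. User $\mathrm U_i$ receives
\begin{equation}
\by_i=\bH_i\bx+\mathbf n_i,\qquad \mathbf n_i\sim\mathcal{CN}(\mathbf 0,\bI).
\end{equation}
The matrices $\bH_i$ include the path loss and are known to all nodes. They are fixed until Section \ref{sec:rice}. The power, averaged over time and messages, is at most $\rho$. The matrix $\bW=\bH_1^H\bH_1+\bH_2^H\bH_2$ is assumed invertible. This loses nothing, since directions that neither user hears can be deleted by reducing $N$.

Logarithms are natural. The principal submatrix of $\bX$ on an index set $\mathcal J$ is $\bX_{\mathcal J}$, and an empty determinant equals one. When $i$ and $k$ denote users, $\{i,k\}=\{1,2\}$.

\begin{definition}\label{def}
Split the message of $\mathrm U_i$ as $(m_{0,i},m_i)$, with all four parts independent and uniform, and put $m_0=(m_{0,1},m_{0,2})$. A code of length $n$ is a \emph{superposition code} if
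\begin{equation}
\bx^n=\bx_1^n(m_0,m_1)+\bx_2^n(m_0,m_2)
\end{equation}
and $\mathrm U_i$ decodes $(m_0,m_i)$. The two maps and the decoders are arbitrary, and $m_0$ may be empty.
\end{definition}

This class contains linear precoding, power-domain NOMA, the schemes of \cite{Chen,Rao,UASD,ST} and rate splitting. It allows any constellation, symbol extension or time sharing. It does not contain DPC or integer-forcing precoding \cite{IF}, which encode the private messages jointly. Its capacity region and sum capacity are denoted by $\mathcal C_{\rm sp}(\rho)$ and $C_{\rm sp}(\rho)$. Those of unrestricted codes, for which $m_0$ is taken to be empty, are $\mathcal C(\rho)$ and $C(\rho)$.

The GSVD provides an invertible precoder $\bV$ with
\begin{equation}
\bV^H\bH_i^H\bH_i\bV=\operatorname{diag}\{\sigma_{i,1}^2,\dots,\sigma_{i,N}^2\},\qquad \sigma_{1,j}^2+\sigma_{2,j}^2=1,
\end{equation}
so that $\bV\bV^H=\bW^{-1}$. Indices with the same pair $(\sigma_{1,j},\sigma_{2,j})$ form a \emph{group}. The matrix $\bV$ is unique up to the order of its columns and unitary mixing within groups.

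Divide column $j$ of $\bV$ by $\max_i\sigma_{i,j}$ to obtain $\bB=(\bb_1,\dots,\bb_N)$, and write $\bx=\bB\bu$. The channel is then equivalent to
\begin{equation}\label{par}
y_{i,j}=\sqrt{a_{i,j}}\,u_j+n_{i,j},\qquad \max\{a_{1,j},a_{2,j}\}=1,\qquad j=1,\dots,N.
\end{equation}
Let $\cP_i=\{j:a_{k,j}=0\}$ be the subchannels heard only by $\mathrm U_i$, and let $N_i=|\cP_i|$. The other $S=N-N_1-N_2$ subchannels form the shared set $\cS$. For $j\in\cS$, the GSV is $\omega_j=a_{1,j}/a_{2,j}$, and the weaker gain is $a_j=\min\{\omega_j,\omega_j^{-1}\}$. Put $\cS_1=\{j\in\cS:\omega_j\ge1\}$ and $\cS_2=\cS\setminus\cS_1$. With $\bA_i=\operatorname{diag}\{a_{i,j}\}$, define for a covariance $\bK$ of $\bu$
\begin{equation}
f_i(\bK)=\log\det(\bI+\bA_i^{1/2}\bK\bA_i^{1/2}),\qquad p(\bK)=\Tr(\bB\bK\bB^H).
\end{equation}
Thus $p(\bK)$ is the transmit power.

GSVD-NOMA uses each subchannel in (\ref{par}) as a separate scalar broadcast channel. With input power $p_j$, that channel has sum capacity $\log(1+p_j)$. The best sum rate over all power allocations and orders of successive interference cancellation (SIC) is therefore
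\begin{equation}\label{RG}
R_{\rm G}(\rho)=\max\Big\{\sum_j\log(1+p_j):\ p_j\ge0,\ \sum_jp_j\|\bb_j\|^2\le\rho\Big\},
\end{equation}
where the choice of $\bV$ is optimized as well. The fixed allocation of \cite{Rao} achieves no more.

\section{Performance Analysis}
\subsection{Principal Angles and Rate Offsets}
The columns $\bb_j$, $j\in\cP_i$, span the null space $\cN_i=\ker\bH_k$. Choose orthonormal bases $\bF_i=(\mathbf f_{i,1},\dots,\mathbf f_{i,N_i})$ of $\cN_i$ such that $\bF_1^H\bF_2$ is rectangular diagonal with entries $c_l\ge0$. These are the cosines of the principal angles. Since $\cN_1\cap\cN_2=\{0\}$, each $c_l<1$. Define
\begin{equation}
g(c)=\begin{cases}-\log(1-c^2),&0\le c\le 1/2,\\[2pt] \log\dfrac{4c}{1+c},&1/2\le c\le1.\end{cases}
\end{equation}
This function increases from $0$ to $\log2$. The results are expressed through three offsets:
\begin{align}
\Lambda&=-\log\det(\bB\bB^H)=\log\det\bW-\sum_{j\in\cS}\log(1+a_j),\label{Lam}\\
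\Gamma&=\sum_{l=1}^{\min\{N_1,N_2\}}g(c_l),\\
D&=\sum_{\text{groups }\mathcal G}\log\det(\bV^H\bV)_{\mathcal G}-\log\det(\bV^H\bV).\label{D}
\end{align}
The number $D\ge0$ measures how far the GSVD directions are from orthogonal. Neither $\Gamma$ nor $D$ changes when $\bH_1$ or $\bH_2$ is multiplied by a positive scalar. The error terms involve
\begin{equation}
\beta=\Tr(\bB\bB^H)\le2\Tr\bW^{-1},\qquad \gamma=\sum_{j\in\cS}a_j^{-1}.
\end{equation}

\subsection{The Converse for Superposition Codes}
For a code of length $n$, put
\begin{equation}
\alpha_i=\tfrac1nI(m_0,m_i;\by_i^n),\qquad \alpha_k'=\tfrac1nI(m_k;\by_k^n\mid m_0,m_i).
\end{equation}
Along any sequence of codes with vanishing error probability, Fano's inequality gives
\begin{equation}\label{fano}
R_i\le\alpha_i+o(1),\qquad R_1+R_2\le\alpha_i+\alpha_k'+o(1).
\end{equation}
If $\bT_i$ is a matrix indexed by $\cP_i$, let $\hat\bT_i$ be its extension by zeros to size $N\times N$.

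\begin{lemma}\label{outer}
For every code of power at most $\rho$, there are a matrix $\bK\succeq0$ with $p(\bK)\le\rho$, matrices $\bT_i\succ0$ indexed by $\cP_i$ with $\hat\bT_i\preceq\bK+\bI$, and numbers $q_j\ge0$, $j\in\cS$, such that for $i=1,2$,
\begin{align}
\alpha_i&\le f_i(\bK)-\sum_{j\in\cS_k}\log(1+a_jq_j),\label{o1}\\
\alpha_i+\alpha_k'&\le f_i(\bK)+\log\det\bT_k+\sum_{j\in\cS_k}\log\frac{1+q_j}{1+a_jq_j},\label{o2}\\
\alpha_i+\alpha_k'&\le\log\det(\bK+\bI)_{\cP_k^c}+\log\det\bT_k.\label{o3}
\end{align}
For a superposition code, they also satisfy
\begin{equation}\label{key}
\hat\bT_1+\hat\bT_2\preceq\bK+2\bI.
\end{equation}
\end{lemma}
\begin{proof}
See Appendix \ref{Aouter}.
\end{proof}

\subsection{The Layered GSVD Scheme}
The \emph{layered GSVD scheme} sends $\bu=\bu_0+\bu_1+\bu_2$, where the layers are independent and Gaussian with covariances $\bQ_0,\bQ_1,\bQ_2$. The common layer $\bu_0$ has an arbitrary covariance and is decoded by both users. The private covariance $\bQ_i$ is the sum of a block on $\cP_i$ and a diagonal matrix on $\cS_i$. After a unitary mixing within $\cP_i$, each private layer thus consists of independent inputs on GSVD subchannels where its user is the stronger one.

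Put $\bQ=\bQ_0+\bQ_1+\bQ_2$ and
\begin{equation}
J_i=f_i(\bQ)-f_i(\bQ_k),\qquad L_i=f_i(\bQ_i).
\end{equation}
Let $\mathcal R_{\rm L}(\rho)$ be the union, over all such covariances with $p(\bQ)\le\rho$, of the sets of nonnegative pairs satisfying
\begin{equation}\label{inner}
R_1\le J_1,\qquad R_2\le J_2,\qquad R_1+R_2\le\min\{J_1+L_2,\ J_2+L_1\}.
\end{equation}
Its largest sum rate is denoted by $R_{\rm L}(\rho)$.

\begin{theorem}\label{region}
For $\rho>0$, let $\delta=4N\beta/\rho+\sqrt{8N\beta\gamma/\rho}$. Then $\mathcal R_{\rm L}(\rho)\subseteq\mathcal C_{\rm sp}(\rho)$, and every $(R_1,R_2)\in\mathcal C_{\rm sp}(\rho)$ satisfies
\begin{equation}\label{close}
\big((R_1-\delta)^+,(R_2-\delta)^+\big)\in\mathcal R_{\rm L}(\rho).
\end{equation}
If $\bH_1$ or $\bH_2$ has rank $N$, then (\ref{close}) holds for every $(R_1,R_2)\in\mathcal C(\rho)$.
\end{theorem}
\begin{proof}
See Appendix \ref{Aregion}.
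\end{proof}

\subsection{The Results of Sum Rates}
The bounds (\ref{o3}) and (\ref{key}) lead to the following optimization problem.

\begin{lemma}\label{geo}
Let $P>0$ and $\Phi_i=\log\det\bX_{\cP_i^c}+\log\det\bT_i$. Over positive definite $\bX,\bT_1,\bT_2$ with $\hat\bT_1+\hat\bT_2\preceq\bX$ and $p(\bX)\le P$,
\begin{equation}
\max\ \frac{\Phi_1+\Phi_2}{2}=N\log\frac PN+\Lambda-\Gamma.
\end{equation}
The maximum is attained at a point with $\Phi_1=\Phi_2$.
\end{lemma}
\begin{proof}
See Appendix \ref{Ageo}.
\end{proof}

\begin{theorem}\label{sum}
For a fixed channel with $\bW$ invertible, as $\rho\to\infty$,
\begin{align}
C(\rho)&=N\log(\rho/N)+\Lambda+O(\rho^{-1}),\label{s1}\\
C_{\rm sp}(\rho)&=N\log(\rho/N)+\Lambda-\Gamma+O(\rho^{-1/2}),\label{s2}\\
R_{\rm G}(\rho)&=N\log(\rho/N)+\Lambda-D+O(\rho^{-1}).\label{s3}
\end{align}
The rate $R_{\rm L}(\rho)$ also has the expansion (\ref{s2}). Moreover, for every $\rho>0$,
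\begin{equation}\label{s4}
C_{\rm sp}(\rho)\le N\log\frac{\rho+2\beta}{N}+\Lambda-\Gamma.
\end{equation}
\end{theorem}
\begin{proof}
See Appendix \ref{Asum}.
\end{proof}

Hence GSVD-NOMA is $D$ nats below the sum capacity at high SNR. Exactly $D-\Gamma$ nats can be recovered by a better superposition code, and the remaining $\Gamma$ nats cannot.

\begin{remark}
The proof gives an explicit design, with $s=(1-o(1))\rho/N$. Each null-space vector $\mathbf f_{i,l}$ carries a private stream of power $s\min\{1,1/(2c_l)\}$, or of power $s$ if it is unpaired. The common layer has power $s$ per dimension on $(\cN_1+\cN_2)^\perp$, and power $s(2-1/c_l)^+$ along $\mathbf f_{1,l}-\mathbf f_{2,l}$. The shared GSVD subchannels carry private streams whose power is only of order $\sqrt\rho$. This is enough to collect the advantage of the stronger user, and it makes the cost of channel inversion negligible.
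\end{remark}

\begin{remark}
If $S=0$, then GSVD-NOMA is block diagonalization, and $D=-\sum_l\log(1-c_l^2)$. Since $g(c)<-\log(1-c^2)$ for $c>1/2$, block diagonalization approaches $C_{\rm sp}$ if and only if every principal angle is at least $60^\circ$. For single-antenna users, the design above reduces to zero forcing with one common beam, as analyzed in \cite{CMSP}.
\end{remark}

The converse also shows that the following bound, valid at every SNR, has the best possible constant.

\begin{theorem}\label{worst}
Let $M_*=\min\{M_1,M_2,\lfloor N/2\rfloor\}$. With the supremum taken over all $\bH_i\in\mathbb C^{M_i\times N}$, of any rank, and all $\rho>0$,
\begin{equation}
\sup\,\big[C(\rho)-C_{\rm sp}(\rho)\big]=M_*\log2.
\end{equation}
A gap of at most $M_*\log2$ is always achieved by three Gaussian layers with SIC.
\end{theorem}
\begin{proof}
See Appendix \ref{Aworst}.
\end{proof}

\subsection{The Results of Average Rates}\label{sec:rice}
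Now let $M_1+M_2>N$ and $\bH_i=d_i^{-\tau/2}(\bar\bH_i+\widetilde\bH_i)$, as in \cite{Rao}. Here $d_i^{\tau}$ is the path loss, $\bar\bH_i$ is the LoS matrix, and the entries of $\widetilde\bH_1,\widetilde\bH_2$ are independent $\mathcal{CN}(0,1)$ variables. The fading is independent over time and known to all nodes, and the power constraint is averaged over it. A superposition code has the form in Definition \ref{def} for each channel sequence. Bars denote the resulting ergodic sum rates.

\begin{theorem}\label{rice}
For $M_1+M_2>N$ and any fixed LoS matrices, the expansions (\ref{s1})--(\ref{s3}) hold for $\bar C$, $\bar C_{\rm sp}$ and $\bar R_{\rm G}$, with the finite offsets $E\Lambda$, $E\Gamma$, $ED$ and with errors $o(1)$. The layered GSVD scheme achieves $\bar C_{\rm sp}-o(1)$. If $\max\{M_1,M_2\}\ge N$, then $E\Gamma=0$. Otherwise,
\begin{equation}
0<E\Gamma<(N-\max\{M_1,M_2\})\log2.
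\end{equation}
\end{theorem}
\begin{proof}
See Appendix \ref{Arice}.
\end{proof}

The two antenna regimes distinguished in \cite{Rao} are therefore exactly those in which superposition can and cannot approach the sum capacity. The GSV distribution $F_\omega$ studied there also enters the capacity itself, since (\ref{Lam}) gives
\begin{equation}
E\Lambda=E\log\det\bW-S\int_0^\infty\log\big(1+\min\{x,x^{-1}\}\big)\,dF_\omega(x).
\end{equation}

The loss $\Gamma$ is bounded. The next example shows that the recoverable loss $D-\Gamma$ is not.

\begin{theorem}\label{los}
Let $M_1+M_2>N$, and let $\boldsymbol\Pi$ be an orthogonal projection of rank $r$, where $1\le r\le\min\{M_1,M_2,N-1\}$. Draw $\bar\bH_i=\sqrt\kappa\,\mathbf Z_i\boldsymbol\Pi$ once, where $\mathbf Z_1,\mathbf Z_2$ have independent $\mathcal{CN}(0,1)$ entries. Averaged over this draw and the fading,
\begin{equation}
E(\Lambda-\Gamma)=r\log(1+\kappa)+O(1),\qquad E(\Lambda-D)=O(1),
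\end{equation}
uniformly in $\kappa\ge0$. In particular, for $N\ge2$, the limit of $\bar C_{\rm sp}(\rho)-\bar R_{\rm G}(\rho)$ as $\rho\to\infty$ is unbounded over deterministic LoS matrices.
\end{theorem}
\begin{proof}
See Appendix \ref{Alos}.
\end{proof}

\section{The Special Case of Rayleigh Fading}
Without LoS components, the mean of $D$ has a closed form. Here $N_1=(N-M_2)^+$ and $N_2=(N-M_1)^+$ almost surely. Let $\psi$ be the digamma function.

\begin{theorem}\label{ray}
Let $\bar\bH_1=\bar\bH_2=\mathbf O$ and $\nu=M_1+M_2-N>0$, and put $\Psi(m)=\sum_{l=1}^m\psi(\nu+l)$. For any path losses,
\begin{equation}\label{ED}
ED=\Psi(N)-\Psi(N_1)-\Psi(N_2)-S\Psi(1).
\end{equation}
If $M_1=M_2=N$, then
\begin{equation}\label{4e}
\lim_{N\to\infty}\lim_{\rho\to\infty}\frac{\bar C_{\rm sp}(\rho)-\bar R_{\rm G}(\rho)}{N}=\log\frac4e.
\end{equation}
\end{theorem}
\begin{proof}
See Appendix \ref{Aray}.
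\end{proof}

\section{Numerical Results}
Table \ref{tab} evaluates the formulas for Rayleigh fading at antenna proportions used in \cite{Rao}. No simulation is involved. A gap of $x$ nats corresponds to a power offset of $10x/(N\log10)$ dB.

The values of $ED$ follow from (\ref{ED}). When $N_1=1\le N_2$, there is one principal angle, and $c_1^2$ has the $\mathrm{Beta}(N_2,N-N_2)$ distribution. Then $E\Gamma=\int_0^1g'(x)\Pr\{c_1>x\}\,dx$. For $(M_1,M_2,N)=(2,2,3)$, the tail probability is $(1-x^2)^2$, which gives $E\Gamma=\log2-35/96$, while $ED=4/3$. For $(3,4,5)$, it is $(1-x^2)^3(1+3x^2)$, which gives $E\Gamma\approx0.398$, while $ED=139/60$.

\begin{table}[h]
\centering
\caption{High-SNR power offsets in dB for Rayleigh fading (rounded)}\label{tab}
\begin{tabular}{lccc}
\hline
$(M_1,M_2,N)$ & GSVD-NOMA to DPC & Best superposition to DPC & Recoverable\\
\hline
$(2,2,2)$ & 0.72 & 0 & 0.72\\
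$(2,2,3)$ & 1.93 & 0.48 & 1.45\\
$(3,4,5)$ & 2.01 & 0.35 & 1.67\\
$(\mu,2\mu,\mu)$, $\mu\to\infty$ & 0.94 & 0 & 0.94\\
$(\mu,\mu,\mu)$, $\mu\to\infty$ & 1.68 & 0 & 1.68\\
\hline
\end{tabular}
\end{table}

\section{Conclusion}
For two users with perfect channel knowledge, one common layer makes GSVD precoding optimal at high SNR among all superposition codes. The remaining sum-rate gap to DPC depends only on the principal angles between the null spaces, and it is less than one bit per angle. The common layer is decoded as a MIMO code, so the receivers are more complex than those of plain GSVD-NOMA. The exact capacity of superposition codes at finite SNR is not determined here.

\appendices

\section{Proof of Lemma \ref{outer}}\label{Aouter}
With $t$ indexing time, define
\begin{equation}
\bK=\frac1n\sum_t\operatorname{Cov}(\bu_t),\qquad \bK_k=\frac1n\sum_tE\operatorname{Cov}(\bu_t\mid m_0,m_i).
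\end{equation}
Then $p(\bK)\le\rho$, and $\bK_k\preceq\bK$ by the law of total covariance. For a superposition code, the two summands are independent given $m_0$. Hence
\begin{equation}\label{add}
\bK_1+\bK_2=\frac1n\sum_tE\operatorname{Cov}(\bu_t\mid m_0)\preceq\bK.
\end{equation}
Let $\bT_k$ be the Schur complement of $\bI+\bK_k$ onto the indices $\cP_k$. It is the largest matrix whose extension by zeros is $\preceq\bI+\bK_k$. This proves $\hat\bT_k\preceq\bK+\bI$, and with (\ref{add}) it proves (\ref{key}).

It remains to prove (\ref{o1})--(\ref{o3}). Take $i=1$, $k=2$ and $w=(m_0,m_1)$. Introduce an output $\bz=\bu+\mathbf n$ with unit gain on every subchannel. Only the marginal channels matter, so we may realize
\begin{equation}\label{deg}
y_{i,j}=\sqrt{a_{i,j}}\,z_j+\sqrt{1-a_{i,j}}\,n_{i,j}'
\end{equation}
for both users, with independent standard Gaussian $n'_{i,j}$. The Gaussian maximum entropy bound and data processing give
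\begin{equation}\label{start}
n\alpha_1\le nf_1(\bK)-I(\bu^n;\by_1^n\mid w),\qquad n\alpha_2'\le I(\bu^n;\bz^n\mid w).
\end{equation}

Order the subchannels so that $\cP_2$ comes last. For $j\notin\cP_2$, define $\tilde q_j\ge0$ by
\begin{equation}
h(z_j^n\mid w,z_{<j}^n)=n\log\big(\pi e(1+\tilde q_j)\big).
\end{equation}
The conditional entropy power inequality \cite[Ch.~2]{EK} states that $e^{h(X+Y|U)/n}\ge e^{h(X|U)/n}+e^{h(Y|U)/n}$ for vectors in $\mathbb C^n$ that are independent and have densities given $U$. Applied to (\ref{deg}), it yields
\begin{equation}
h(y_{1,j}^n\mid w,y_{1,<j}^n)\ge h(y_{1,j}^n\mid w,z_{<j}^n)\ge n\log\big(\pi e(1+a_{1,j}\tilde q_j)\big).
\end{equation}
Summing over $j\notin\cP_2$ gives
\begin{equation}\label{leak}
I(\bu^n;\by_1^n\mid w)\ge n\sum_{j\notin\cP_2}\log(1+a_{1,j}\tilde q_j).
\end{equation}

The vectors $\bz_t-E(\bz_t\mid w)$ have time-averaged covariance $\bI+\bK_2$. Predict their $\cP_2$ part from their $\cP_2^c$ part, using the linear regression matrix of that covariance. The residuals have time-averaged covariance $\bT_2$. Maximum entropy and the concavity of $\log\det$ therefore give
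\begin{equation}\label{res}
I(\bu^n;\bz_{\cP_2}^n\mid w,\bz_{\cP_2^c}^n)\le n\log\det\bT_2.
\end{equation}
By the chain rule,
\begin{equation}\label{gain}
I(\bu^n;\bz^n\mid w)\le n\sum_{j\notin\cP_2}\log(1+\tilde q_j)+n\log\det\bT_2.
\end{equation}
Set $q_j=\tilde q_j$ for $j\in\cS_2$, and insert (\ref{leak}) and (\ref{gain}) in (\ref{start}). For $j\in\cP_1\cup\cS_1$ we have $a_{1,j}=1$. These terms can be dropped from the bound on $\alpha_1$, and they cancel in the bound on $\alpha_1+\alpha_2'$. This proves (\ref{o1}) and (\ref{o2}).

Finally, $\by_1$ is a degraded version of $\bz_{\cP_2^c}$. Thus
\begin{align}
n(\alpha_1+\alpha_2')&\le I(w;\bz_{\cP_2^c}^n)+I(\bu^n;\bz^n\mid w)\notag\\
&=I(\bu^n;\bz_{\cP_2^c}^n)+I(\bu^n;\bz_{\cP_2}^n\mid w,\bz_{\cP_2^c}^n).
\end{align}
Maximum entropy and (\ref{res}) give (\ref{o3}). Exchanging the users defines $q_j$ on the disjoint set $\cS_1$ and gives the other three inequalities. The lemma is proved.

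\section{Proof of Theorem \ref{region}}\label{Aregion}
Since $\bQ_1$ and $\bQ_2$ occupy disjoint coordinates and $\bA_i$ is diagonal, $f_i(\bQ_1+\bQ_2)=f_i(\bQ_1)+f_i(\bQ_2)$. Therefore
\begin{equation}
J_i=I(\bu_0,\bu_i;\by_i),\qquad L_i=I(\bu_i;\by_i\mid\bu_0).
\end{equation}
Draw independent Gaussian codewords $\bu_0^n(m_0)$ and $\bu_i^n(m_0,m_i)$, where $m_0,m_1,m_2$ have rates $r_0,r_1,r_2$, and transmit their sum. This is a superposition code. By the superposition coding theorem \cite{Cover,vdM}, \cite[Ch.~5]{EK}, the rates are achievable if $r_i\le L_i$ and $r_0+r_i\le J_i$ for both users.

Given a pair in (\ref{inner}), choose $r_i=\min\{R_i,L_i\}$ and $r_0=R_1+R_2-r_1-r_2$. Then
\begin{equation}
r_0+r_i=\max\{R_i,\ R_1+R_2-L_k\}\le J_i.
\end{equation}
Hence $\mathcal R_{\rm L}\subseteq\mathcal C_{\rm sp}$. The largest sum in (\ref{inner}) is reached at $r_i=L_i$ and $r_0=\min_i(J_i-L_i)$, so it only requires decoding the common layer first and cancelling it.

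For the converse, take a superposition code and the quantities of Lemma \ref{outer}. For $\lambda>0$, put $q_j'=\min\{q_j,\lambda\}$ and
\begin{equation}
\bQ_i=\hat\bT_i+\operatorname{diag}\{q_j'\,1_{j\in\cS_i}\},\qquad \bQ=\bK+(2+\lambda)\bI.
\end{equation}
By (\ref{key}), $\bQ_0=\bQ-\bQ_1-\bQ_2\succeq0$. These covariances satisfy
\begin{equation}
J_i\ge f_i(\bK)-\sum_{j\in\cS_k}\log(1+a_jq_j'),\qquad L_k\ge\log\det\bT_k+\sum_{j\in\cS_k}\log(1+q_j').
\end{equation}
For $0<a\le1$ and $q>\lambda$,
\begin{equation}\label{trunc}
\log\frac{1+q}{1+aq}-\log\frac{1+\lambda}{1+a\lambda}\le\log\frac{1+a\lambda}{a(1+\lambda)}\le\log\Big(1+\frac1{a\lambda}\Big).
\end{equation}
Thus (\ref{o1}) and (\ref{o2}) give $\alpha_i\le J_i$ and $\alpha_i+\alpha_k'\le J_i+L_k+\gamma/\lambda$.

The power used is at most $\rho+(2+\lambda)\beta$. Multiply all covariances by $\theta=\rho/(\rho+(2+\lambda)\beta)$. Since $f_i(\bX)+N\log\theta\le f_i(\theta\bX)\le f_i(\bX)$, each of $J_i$ and $L_k$ decreases by at most $N\log(1/\theta)$. The total loss in any one constraint is at most
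\begin{equation}
\frac{2N(2+\lambda)\beta}{\rho}+\frac\gamma\lambda.
\end{equation}
This equals $\delta$ for $\lambda=\sqrt{\gamma\rho/(2N\beta)}$. If $S=0$, no truncation is needed, and we take $\lambda=0$ and omit $\gamma/\lambda$. Now (\ref{close}) follows from (\ref{fano}), the compactness of $\mathcal R_{\rm L}(\rho)$, and the inequality $(R_1-\delta)^++(R_2-\delta)^+\le(R_1+R_2-\delta)^+$.

Superposition was used only through (\ref{key}). If one channel matrix has rank $N$, then one of $\cP_1,\cP_2$ is empty. In that case (\ref{key}) follows from $\hat\bT_i\preceq\bK+\bI$, which holds for every code. The theorem is proved.

\section{Proof of Lemma \ref{geo}}\label{Ageo}
First return to antenna coordinates. The columns of $\bB$ indexed by $\cP_i$ form a matrix $\bF_i\mathbf Y_i$ with $\mathbf Y_i$ invertible. Put $\bX'=\bB\bX\bB^H$ and $\bT_i'=\mathbf Y_i\bT_i\mathbf Y_i^H$. The constraints become
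\begin{equation}\label{cons}
\bF_1\bT_1'\bF_1^H+\bF_2\bT_2'\bF_2^H\preceq\bX',\qquad\Tr\bX'\le P.
\end{equation}
Let $\bE_i$ be an orthonormal basis of $\cN_i^\perp$. Apply the identity $\det\bX_{\mathcal J^c}=\det\bX\,\det(\bX^{-1})_{\mathcal J}$, first to $\bX$ and then to $\bX'$ in the basis $(\bE_i,\bF_i)$. This gives
\begin{align}
\Phi_i&=\Lambda+\log\det\bX'+\log\det(\bF_i^H\bX'^{-1}\bF_i)+\log\det\bT_i'\notag\\
&=\Lambda+\log\det(\bE_i^H\bX'\bE_i)+\log\det\bT_i'.
\end{align}

The space $\mathbb C^N$ is the orthogonal sum of three kinds of blocks: the planes $\operatorname{span}\{\mathbf f_{1,l},\mathbf f_{2,l}\}$, the lines through the unpaired columns of $\bF_1$ or $\bF_2$, and $S$ lines orthogonal to both null spaces. The columns of each $\bF_i$ lie in distinct blocks, and $\bE_i$ can be chosen with the same property. Replace $\bX'$ by its block diagonal part and each $\bT_i'$ by its diagonal. This preserves (\ref{cons}), and by Hadamard's inequality it does not decrease $\Phi_i$. The blocks can therefore be optimized separately.

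A line on which $\bX'$ equals $s$ contributes at most $\log s$ to each $\Phi_i$, and equality is attainable.

Consider a plane with cosine $c$, on which $\bX'$ has trace $2s$. The objective is concave and the constraints are convex. Both are invariant under the reflection that exchanges $\mathbf f_1$ and $\mathbf f_2$, combined with an exchange of the users. By averaging, we may assume that the entries of $\bT_1'$ and $\bT_2'$ have a common value $\xi$, and that $\bX'=\operatorname{diag}\{x_+,x_-\}$ in the orthonormal basis where
\begin{equation}
\mathbf f_{1},\mathbf f_{2}=\Big(\sqrt{(1+c)/2},\ \pm\sqrt{(1-c)/2}\Big)^T.
\end{equation}
The constraints are now $x_\pm\ge(1\pm c)\xi$ and $x_++x_-=2s$, which force $\xi\le s$. The contribution to each $\Phi_i$ is the logarithm of
\begin{equation}
\xi\,\frac{(1-c)x_++(1+c)x_-}{2}.
\end{equation}
For fixed $\xi$, this is largest at $x_+=(1+c)\xi$, where it equals $(1+c)\xi(s-c\xi)$. The best choice is $\xi=s\min\{1,1/(2c)\}$. The resulting value is $(1-c^2)s^2$ for $c\le1/2$ and $(1+c)s^2/(4c)$ for $c\ge1/2$. The plane therefore contributes $2\log s-g(c)$.

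By the concavity of the logarithm, the best allocation is $s=P/N$ in every block. The matrices so constructed are positive definite, and each block contributes equally to $\Phi_1$ and $\Phi_2$. The lemma is proved.

\section{Proof of Theorem \ref{sum}}\label{Asum}
\emph{Superposition codes.} Average (\ref{o3}) over $i=1,2$. By (\ref{key}), Lemma \ref{geo} applies with $\bX=\bK+2\bI$ and $P=\rho+2\beta$. Every superposition code therefore satisfies
\begin{equation}\label{oneshot}
\frac{\alpha_1+\alpha_2'+\alpha_2+\alpha_1'}{2}\le N\log\frac{\rho+2\beta}{N}+\Lambda-\Gamma.
\end{equation}
With (\ref{fano}), this proves (\ref{s4}).

For achievability, take the maximizer of Lemma \ref{geo} at power $P$, and set
\begin{equation}
\bQ_0=\bX-\hat\bT_1-\hat\bT_2,\qquad \bQ_i=\hat\bT_i+\lambda\operatorname{diag}\{1_{j\in\cS_i}\}.
\end{equation}
The power is at most $P+\lambda\beta$. Since $\bQ\succeq\bX$,
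\begin{equation}
f_i(\bQ)\ge\log\det\bX_{\cP_k^c}+\sum_{j\in\cS_k}\log a_j.
\end{equation}
Consequently, for both $i$,
\begin{equation}\label{ach}
J_i+L_k\ge\Phi_k+\sum_{j\in\cS_k}\log\frac{a_j(1+\lambda)}{1+a_j\lambda}\ge N\log\frac PN+\Lambda-\Gamma-\sum_{j\in\cS}\log\Big(1+\frac1{a_j\lambda}\Big).
\end{equation}
The choice $\lambda=\sqrt\rho$ and $P=\rho-\lambda\beta$ proves (\ref{s2}) for both $R_{\rm L}$ and $C_{\rm sp}$.

\emph{Unrestricted codes.} Since $\hat\bT_k\preceq\bK+\bI$, the matrix $\bT_k$ is at most the Schur complement of $\bK+\bI$ onto $\cP_k$. Hence (\ref{o3}) and the arithmetic-geometric mean inequality give
\begin{equation}\label{dpcup}
\alpha_i+\alpha_k'\le\log\det(\bK+\bI)\le N\log\frac{\rho+\beta}N+\Lambda.
\end{equation}
By duality \cite{VJG}, $C(\rho)$ is the maximum of $\log\det(\bI+\sum_i\bH_i^H\boldsymbol\Omega_i\bH_i)$ over $\boldsymbol\Omega_i\succeq0$ with $\sum_i\Tr\boldsymbol\Omega_i\le\rho$. Choose
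\begin{equation}
\boldsymbol\Omega_i=\frac\rho N\sum_{j\in\cP_i\cup\cS_i}(\bH_i\bb_j)(\bH_i\bb_j)^H.
\end{equation}
The vectors in each sum are orthonormal, so the total trace is $\rho$. From $\bB^H\bH_i^H\bH_i\bB=\bA_i$ we obtain $\sum_i\bH_i^H\boldsymbol\Omega_i\bH_i=(\rho/N)(\bB\bB^H)^{-1}$. Thus $C(\rho)\ge N\log(\rho/N)+\Lambda$, and (\ref{s1}) follows.

\emph{GSVD-NOMA.} Expression (\ref{D}) is unchanged when $\bV$ is replaced by $\bB$. Hadamard's inequality gives $\sum_j\log\|\bb_j\|^2\ge D-\Lambda$. Equality holds when the columns within each group are orthogonal, which unitary mixing can arrange. For a lower bound in (\ref{RG}), take this basis and $p_j=\rho/(N\|\bb_j\|^2)$. For an upper bound, apply the arithmetic-geometric mean inequality to the numbers $(1+p_j)\|\bb_j\|^2$, whose sum is at most $\rho+\beta$. The result is
\begin{equation}\label{gup}
N\log\frac\rho N\le R_{\rm G}(\rho)-\Lambda+D\le N\log\frac{\rho+\beta}N.
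\end{equation}
The theorem is proved.

\section{Proof of Theorem \ref{worst}}\label{Aworst}
The sum capacity is achieved by Gaussian DPC \cite{VJG}. Let $\bK_*$ be its total covariance in antenna coordinates. Replace $\bH_i$ by $\bH_i\bK_*^{1/2}$, so that an input of covariance $\bI$ meets the power constraint. Put $\bG_i=\bI+\bH_i^H\bH_i$ and $\phi_i(\bQ)=\log\det(\bI+(\bG_i-\bI)\bQ)$. Then, for one of the two encoding orders and some $0\preceq\bK'\preceq\bI$,
\begin{equation}
C=\phi_i(\bI)-\phi_i(\bK')+\phi_k(\bK').
\end{equation}

As in \cite{BLPS}, diagonalize the forms $\bG_1$ and $\bG_2$ in a common basis. Let $\bG_0$ be the diagonal form whose entries are the larger of the two, and define $\phi_0$ accordingly. Since $\bG_0\succeq\bG_1,\bG_2$, both channels are degraded versions of the channel $(\bG_0-\bI)^{1/2}$. Each of $\phi_i(\bI)-\phi_i(\bK')$ and $\phi_k(\bK')$ is the mutual information of a Gaussian layer. Data processing therefore gives
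\begin{equation}\label{G0}
C\le\phi_0(\bI)-\phi_0(\bK')+\phi_0(\bK')=\log\det\bG_0.
\end{equation}

Assume $M_1\le M_2$. Let $\mathcal W_1$ be spanned by the basis vectors on which $\bG_1$ is strictly larger than $\bG_2$, and let $\mathcal W_2$ be spanned by the others. The matrix $\bG_1-\bG_2$ has at most $M_1$ positive eigenvalues. Hence $\min_i\dim\mathcal W_i\le M_*$.

Choose orthonormal bases $\bE_i$ of $\mathcal W_i$ such that $\bE_1^H\bE_2$ is rectangular diagonal with entries $\eta_l\in[0,1)$, and set $\eta_l=0$ for unpaired columns. Put $\bE=(\bE_1,\bE_2)$ and $\bG_{i,m}=\bE_m^H\bG_i\bE_m$. Then
\begin{equation}\label{blk}
\bE^H\bG_i\bE=\operatorname{blkdiag}\{\bG_{i,1},\bG_{i,2}\},\qquad \bE^H\bG_0\bE=\operatorname{blkdiag}\{\bG_{1,1},\bG_{2,2}\}.
\end{equation}
Let $\boldsymbol\Theta_i=\operatorname{diag}\{(1+\eta_l)^{-1}\}$ have size $\dim\mathcal W_i$, and let $\boldsymbol\Theta=\operatorname{blkdiag}\{\boldsymbol\Theta_1,\boldsymbol\Theta_2\}$. The matrix $\boldsymbol\Delta=\boldsymbol\Theta^{-1}-\bE^H\bE$ is a direct sum of zeros and blocks $\eta_l\left(\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right)$, so $\boldsymbol\Delta\succeq0$. It follows that $\bE\boldsymbol\Theta\bE^H\preceq\bI$. We may therefore use the layers
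\begin{equation}
\bQ_i=\bE_i\boldsymbol\Theta_i\bE_i^H,\qquad\bQ_0=\bI-\bQ_1-\bQ_2.
\end{equation}

Each user decodes and cancels the common layer, and then decodes its private layer. The sum rate is the smaller of
\begin{equation}\label{sic}
\phi_1(\bI)-\phi_1(\bQ_2)+\phi_2(\bQ_1+\bQ_2)-\phi_2(\bQ_1)
\end{equation}
and the same expression with the users exchanged. Since $\boldsymbol\Theta_2\preceq\bI$, we have $\phi_1(\bQ_2)\le\log\det\bG_{1,2}$. With $\boldsymbol\Delta_{11}$ the first diagonal block of $\boldsymbol\Delta$,
\begin{align}
\phi_2(\bQ_1+\bQ_2)&=\log\det\boldsymbol\Theta+\log\det(\bE^H\bG_2\bE+\boldsymbol\Delta),\\
\phi_2(\bQ_1)&=\log\det\boldsymbol\Theta_1+\log\det(\bG_{2,1}+\boldsymbol\Delta_{11}).
\end{align}
Their difference is $\log\det\boldsymbol\Theta_2$ plus the log-determinant of the Schur complement of $\bE^H\bG_2\bE+\boldsymbol\Delta$ onto the second block. Schur complements are monotone, so this one is at least $\bG_{2,2}$. By (\ref{blk}) and (\ref{G0}), expression (\ref{sic}) is at least
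\begin{equation}
\log\frac{\det\bG_1\det\bG_{2,2}}{\det\bG_{1,2}}+\log\det\boldsymbol\Theta_2=\log\det\bG_0-\sum_l\log(1+\eta_l)\ge C-M_*\log2.
\end{equation}
The exchanged expression is bounded in the same way.

For sharpness when $M_*\ge1$, fix $c<1$. For $l=1,\dots,M_*$, let row $l$ of $\bH_1$ be $\mathbf e_{2l-1}^T$, and let row $l$ of $\bH_2$ be $c\,\mathbf e_{2l-1}^T+\sqrt{1-c^2}\,\mathbf e_{2l}^T$, where the $\mathbf e_j$ are the coordinate vectors. Let all other rows vanish. After the unused antennas are deleted, there are $M_*$ principal angles, all with cosine $c$. By Theorem \ref{sum}, $C-C_{\rm sp}\to M_*g(c)$, and this tends to $M_*\log2$ as $c\to1$. The theorem is proved.

\section{Proof of Theorem \ref{rice}}\label{Arice}
\emph{Integrability.} For unit path losses, $1/(\bW^{-1})_{jj}$ is the squared distance of column $j$ of the stacked channel matrix from the span of the other columns. Given those columns, it is the squared norm of a shifted standard complex Gaussian vector of dimension $M_1+M_2-N+1\ge2$. It is stochastically at least as large as in the unshifted case. Hence $E\Tr\bW^{-1}\le N/(M_1+M_2-N)$. Path losses change this bound by a constant factor, so $E\beta<\infty$.

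Since also $E\Tr\bW<\infty$, both $\log\det\bW$ and $\Lambda$ are integrable. So is $D$, because $0\le D\le\log\det\bW+N\log\Tr\bW^{-1}$. The nonzero $\sigma_{i,j}^2$ are the nonzero eigenvalues of $\bH_i\bW^{-1}\bH_i^H\succeq\bH_i\bH_i^H/\Tr\bW$. The smallest nonzero singular value of a shifted Gaussian matrix has an integrable logarithm. As $a_j\ge\min_i\sigma_{i,j}^2$, it follows that $E\sum_{j\in\cS}\log(1/a_j)<\infty$.

\emph{Upper bounds.} Condition on the channel sequence, and regard the $n$ channel uses as one use of a block diagonal channel with $nN$ inputs. The quantities $\Lambda$, $\Gamma$ and $\beta$ add over the blocks. Apply (\ref{oneshot}) to this channel, with $\rho$ replaced by the conditional energy of the code. Average over the channel sequence and divide by $n$. Fano's and Jensen's inequalities give
\begin{equation}
\bar C_{\rm sp}(\rho)\le N\log\frac{\rho+2E\beta}N+E\Lambda-E\Gamma.
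\end{equation}
The upper bounds for $\bar C$ and $\bar R_{\rm G}$ follow in the same way from (\ref{dpcup}) and (\ref{gup}).

\emph{Lower bounds.} The state is known to all nodes, so the expectation of the rates achieved in the individual states is achievable. For $\bar C$ and $\bar R_{\rm G}$, use power $\rho$ in every state and the lower bounds of Appendix \ref{Asum}. For the layered scheme, use (\ref{ach}) with $\lambda=\sqrt\rho$ and $P=\rho-\lambda E\beta$. The average power is at most $\rho$. The expectation of the last sum in (\ref{ach}) tends to zero by dominated convergence.

\emph{The two regimes.} If $\max_iM_i\ge N$, then one null space is almost surely trivial, and $\Gamma=0$. Otherwise there are almost surely $N-\max_iM_i$ principal angles, and each contributes less than $\log2$. Given $\bH_2$, a fixed nonzero vector of $\ker\bH_2$ is orthogonal to $\ker\bH_1$ only if it lies in the range of $\bH_1^H$. This has probability zero when $M_1<N$. Thus $\Gamma>0$ almost surely. The theorem is proved.

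\section{Proof of Theorem \ref{los}}\label{Alos}
Averaged over the draw, $(\bH_1,\bH_2)$ has the law of $(\bH_1^0\mathbf R^{1/2},\bH_2^0\mathbf R^{1/2})$, where $\mathbf R=\bI+\kappa\boldsymbol\Pi$ and $(\bH_1^0,\bH_2^0)$ is a Rayleigh pair with the same path losses. A superscript $0$ refers to that pair. The two pairs have the same GSVs, and $\bV=\mathbf R^{-1/2}\bV^0$. Therefore
\begin{equation}
\Lambda=\Lambda^0+r\log(1+\kappa).
\end{equation}
Since $0\le\Gamma\le(N/2)\log2$, the first assertion follows.

Let $\bE_{\mathcal G}$ be an orthonormal basis for the span of the columns of $\bV^0$ in group $\mathcal G$. From (\ref{D}),
\begin{equation}\label{losD}
\Lambda-D=\Lambda^0-D^0-\sum_{\mathcal G}\log\det(\bE_{\mathcal G}^H\mathbf R^{-1}\bE_{\mathcal G}).
\end{equation}
Up to a scalar, the shared GSVs of a Rayleigh pair are the eigenvalues of a complex $F$ matrix \cite[Prop.~3]{UASD}, so they are almost surely distinct. Each group therefore has size $m\le\max\{1,N_1,N_2\}\le N-r$. By unitary invariance, its span is uniformly distributed, and so has the law of the range of an $N\times m$ standard Gaussian matrix.

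A complex Wishart matrix of size $m$ with $d\ge m$ degrees of freedom and identity covariance has mean log-determinant $\sum_{l=0}^{m-1}\psi(d-l)$ \cite[Thm.~2.11]{TV}. Since $\bI-\boldsymbol\Pi\preceq\mathbf R^{-1}\preceq\bI$, this gives
\begin{equation}
0\ge E\log\det(\bE_{\mathcal G}^H\mathbf R^{-1}\bE_{\mathcal G})\ge\sum_{l=0}^{m-1}\big[\psi(N-r-l)-\psi(N-l)\big].
\end{equation}
The right side is finite and does not depend on $\kappa$. Hence the mean of (\ref{losD}) is bounded.

Thus $E(D-\Gamma)=r\log(1+\kappa)+O(1)$, and for each $\kappa$ some realization of the LoS matrices attains at least this average. Theorem \ref{rice} gives the last assertion. The theorem is proved.

\section{Proof of Theorem \ref{ray}}\label{Aray}
Since $D$ does not depend on the path losses, take them equal to one. The stacked channel matrix is the product of a uniformly distributed isometry and the independent matrix $\bW^{1/2}$. We can write $\bV=\bW^{-1/2}\mathbf U$, where the unitary matrix $\mathbf U$ depends only on the isometry. By the unitary invariance of $\bW$, the matrix $\bV^H\bV$ has the law of $\bW^{-1}$.

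The inverse of an $m\times m$ principal block of $\bW^{-1}$ is a Schur complement of $\bW$, and is complex Wishart with $\nu+m$ degrees of freedom. By the formula quoted in Appendix \ref{Alos}, the block has mean log-determinant $-\Psi(m)$. Almost surely, the groups are $\cP_1$, $\cP_2$ and $S$ singletons. Taking expectations in (\ref{D}) gives (\ref{ED}).

If $M_1=M_2=N$, then $\Gamma=0$ and $\nu=S=N$. Since $\psi(x)=\log x+O(1/x)$,
\begin{equation}
\frac{ED}{N}=\frac1N\sum_{l=1}^N\big[\psi(N+l)-\psi(N+1)\big]\longrightarrow\int_1^2\log x\,dx=\log\frac4e.
\end{equation}
With Theorem \ref{rice}, this gives (\ref{4e}). The theorem is proved.

\end{document}
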